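\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Prescribed Periods for the Power Index Process on Graphs of Nearly Minimum Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the power index process, each voter in a network repeatedly copies the most powerful voter in its closed neighbourhood. Barrett, Duffy and Nowakowski showed that any graph $S$ is an induced subgraph of graphs on which this process has arbitrarily long periods. We determine how many vertices are needed. Fix a win condition $w\in[\frac12,1)$. For every graph $S$ and every integer $k\ge2$ with $N=\max\{|V(S)|,\log_2k\}\ge2$, we construct a connected graph on $N+O(\sqrt{N\log N})$ vertices that contains $S$ as an induced subgraph and has a configuration of period exactly $k$. At least $N$ vertices are always necessary, and we prove that the order of the error term is optimal in the worst case over $S$ and $k$. In particular, the longest period on graphs with $n$ vertices is $2^{n-o(n)}$.
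\end{abstract}

\maketitle

\section{Introduction and Definitions}

When the members of a population revise their opinions by watching their neighbours, one of the first questions is whether the opinions ever settle. For some update rules they nearly do: synchronous majority voting on a finite graph always reaches a cycle of length one or two \cite{GO80}. In this work we show that a rule based on voting power lies at the opposite extreme.

The index of Shapley and Shubik \cite{SS54} measures how often a voter is pivotal. Barrett, Duffy and Nowakowski \cite{BDN} adapted it to graphs as follows. A \emph{configuration} of a finite simple graph $G$ gives each vertex a \emph{strategy}, either $C$ (collaborator) or $D$ (defector). For a strategy $\sigma$, let $N_\sigma[v]$ be the set of vertices with strategy $\sigma$ in the closed neighbourhood $N[v]$. Fix a \emph{win condition} $w\in[\frac12,1)$. We say that $C$ \emph{wins at $v$} if $|N_C[v]|>w|N[v]|$, and that $D$ wins at $v$ otherwise. A vertex $v$ with strategy $\sigma$ has \emph{power} $1/|N_\sigma[v]|$ if $\sigma$ wins at $v$, and power $0$ if not. We work with the reciprocal of the power, which we call the \emph{score}. It is a positive integer or $\infty$.

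In one round of the \emph{$w$-power index process}, every vertex $v$ simultaneously inspects the vertices of least score in $N[v]$. If they share a strategy, then $v$ adopts it. If not, then $v$ keeps its own. A configuration has \emph{period $k$} if the process first returns to it after $k$ rounds.

For an example from \cite{BDN}, take $w=\frac12$ and two triangles that share a vertex $v$. Let the other two vertices of one triangle collaborate, and let the remaining three vertices defect. The collaborators have score $2$ and the defectors have score $3$, and only $v$ changes its strategy. The roles are now reversed, so the period is $2$.

The main theorem of \cite{BDN} says that for every graph $S$ and every $k$, some graph with $S$ as an induced subgraph has a configuration of period \emph{at least} $k$. It is proved there for $w=\frac12$ (Corollary 3.5) and stated for all $w$ (Theorem 3.6). The proof simulates the cellular automaton Rule 90 and uses $|V(S)|+\Theta(k)$ vertices. Rule 90 has much longer cycles on rings of suitable lengths \cite{MOW84}. However, the simulating graph on $n$ vertices has at most $2^{n/16+2}$ of the wave configurations used in that proof. We know of no later improvement for this process.

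Related questions have been studied for other rules. Epperlein and \v{S}v\'igler \cite{ES18} obtain every period for imitation dynamics in social dilemma games, on graphs whose order grows at least linearly with the period. R\'ios-Wilson and Theyssier \cite{RT22} derive exponential periods from a general notion of universality. Two recent preprints \cite{X1,X2} obtain prescribed periods on small graphs for the Exactly-One and Exactly-Two rules by means of programmable clocks. Such simulations lose at least a constant factor in the number of vertices. When the local rules may be chosen freely, shift registers give every period up to $2^n$ on $n$ binary nodes (see \cite[Proposition 4]{A25}).

Throughout, logarithms have base $2$ and implied constants depend only on $w$. Let $f_w(S,k)$ be the least order of a connected graph that contains $S$ as an induced subgraph and has a configuration of period exactly $k$. A graph on $n$ vertices has $2^n$ configurations, so $f_w(S,k)\ge N$, where $N=\max\{|V(S)|,\log k\}$. After the preliminary results of Section \ref{sec:prelim}, we prove in Section \ref{sec:period} that
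\[
f_w(S,k)\le N+O\big(\sqrt{N\log N}\big)
\]
whenever $k\ge2$ and $N\ge2$. A maximum appears in place of a sum because the vertices of $S$ themselves store the digits of a counter, whatever the edges of $S$ may be. In Section \ref{sec:lower} we show that for all large $N$ there is a connected graph $S$ on $N$ vertices with $f_w(S,2^N)\ge N+\Omega(\sqrt{N\log N})$.

\section{Preliminary Results}\label{sec:prelim}

Put $\lambda=\lceil1/(1-w)\rceil\ge2$. Strategy $\sigma$ wins at $v$ exactly when $|N_\sigma[v]|\ge\kappa_\sigma(|N[v]|)$, where
\[
\kappa_C(d)=\lfloor wd\rfloor+1,\qquad \kappa_D(d)=\lceil(1-w)d\rceil.
\]
Both functions equal $1$ at $d=1$, increase in steps of $0$ or $1$, and are unbounded. Hence they take every positive integer value. They also satisfy
\begin{equation}\label{eq:quota}
d/\lambda\le\kappa_\sigma(d)\le\min\{d,\,wd+1\}.
\end{equation}
In particular, the score of a vertex $v$ is always at least $|N[v]|/\lambda$.

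We begin by replacing the process with a model that is easier to program. A \emph{guard system} is a finite nonempty set $F$ of \emph{elements} with a finite list of \emph{guards}. A guard is a tuple $(\sigma,A,\theta,\rho)$, where $\sigma$ is a strategy, $\emptyset\ne A\subseteq F$, and $\theta,\rho$ are integers with $0\le\theta\le|A|$ and $\rho\ge\lambda(|A|+1)$. The guard \emph{covers} the elements of $A$. The \emph{height} of the system is the largest value of $\rho+|A|$.

Given an assignment $x:F\to\{C,D\}$, the \emph{surplus} of this guard is
\[
e=|\{v\in A:x(v)=\sigma\}|-\theta.
\]
If $e\ge0$, then the guard is \emph{on} and has score $\rho+e$. Otherwise it is \emph{off} and has score $\infty$. To update $x$, each element inspects the guards of least score that cover it. It adopts their strategy if they agree, and keeps its own if they do not. A \emph{run} is a sequence of successive updates throughout which every element is covered by a guard that is on.

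The next lemma realises any guard system, with arbitrary edges among its elements. It uses leaves to fix the strategies of auxiliary vertices, much as pendant triangles are used in \cite{BDN}.

\begin{lemma}\label{lem:realise}
Consider a guard system on $F$ with $\gamma$ guards and height $M$, and let $H$ be any graph with vertex set $F$. There is a connected graph $G$ of order $|F|+2\gamma+4\lambda M$ with $G[F]=H$, and a fixed assignment of strategies to $V(G)\setminus F$ that extends every run to an evolution of the $w$-power index process on $G$.
\end{lemma}

\begin{proof}
Add to $H$ a clique of $2\lambda M$ \emph{ballast} vertices, half with each strategy, and join all of them to all of $F$.

For each guard $(\sigma,A,\theta,\rho)$ choose $d$ with $\kappa_\sigma(d)=\rho$. By \eqref{eq:quota} we have $\rho\le d\le\lambda M$ and
\[
d-\rho\ge(1-w)d-1\ge\rho/\lambda-1\ge|A|.
\]
Also $\rho\ge\theta+2$. We may therefore add a vertex $g$ with strategy $\sigma$ and join it to $A$, to $\rho-\theta-2$ ballast vertices with strategy $\sigma$, and to $d-\rho-|A|+\theta$ ballast vertices with the other strategy. Finally, attach to each ballast vertex and each guard vertex a leaf with the same strategy. The resulting graph is connected and has the stated order.

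Take any assignment on $F$. For $g$ as above we have $|N[g]|=d$ and $|N_\sigma[g]|=\rho+e$. Thus $g$ has the same score as the guard it represents. This score is at least $4$, and it is at most $M$ when the guard is on. Each leaf has score $2$. Each ballast vertex and each vertex of $F$ has more than $2\lambda M$ vertices in its closed neighbourhood, and so has score greater than $2M$.

It follows that ballast and guard vertices copy their own leaves, and each leaf sees only its own strategy. None of these vertices changes. A vertex of $F$ that is covered by a guard that is on finds the least score in its closed neighbourhood only at guard vertices. It therefore updates as in the guard system.
\end{proof}

We arrange guards in six \emph{tiers}. Let $Z$ be the largest size of a set $A$ in the system, and put $\Lambda=2\lambda(Z+1)$. For $1\le j\le6$ and $0\le o\le2Z$ we write
\[
[\sigma,A,\theta;\,j,o]=(\sigma,A,\theta,\,j\Lambda+o),
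\]
and call this a guard of tier $j$. When it is on, its \emph{value} is $o+e$, which is at most $3Z<\Lambda$. Hence guards that are on are compared first by tier and then by value, the smaller prevailing. The height of such a system is $O(Z)$.

A guard acts on the same elements that it observes, so some care is needed to send a signal in one direction. A \emph{node} is a set of two elements, and distinct nodes are disjoint. A node is \emph{active} if both elements have strategy $C$, and \emph{inactive} if both have strategy $D$. Some nodes are designated \emph{ordinary}. A \emph{rule} $I\to u$ consists of an ordinary node $u$ and a nonempty set $I$ of nodes other than $u$. It \emph{fires} when all nodes in $I$ are active. Given a list of rules, tier $1$ consists of exactly the following guards:
\begin{itemize}
\item a \emph{reset guard} $[D,u,0;\,1,0]$ for each ordinary node $u$; and
\item a guard $[C,\{v\}\cup\bigcup I,\,2|I|;\,1,1]$ for each rule $I\to u$ and each $v\in u$.
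\end{itemize}

\begin{lemma}\label{lem:signal}
Suppose that every node is active or inactive. Then the guards of a rule are on if and only if the rule fires. After the update, an ordinary node $u$ is active if it was inactive and some rule $I\to u$ fired. Otherwise it is inactive.
\end{lemma}

\begin{proof}
If some node of $I$ is inactive, then a guard of $I\to u$ covers at most $2|I|-1$ collaborators. If all are active, then it covers at least $2|I|$. This proves the first claim.

The reset guard of $u$ is always on, so only tier $1$ matters to $u$. If $u$ is active, then its reset guard has value $0$ and prevails. Suppose that $u$ is inactive, and let $v\in u$. The reset guard has value $2$. Rules with $u$ among their inputs do not fire. Each firing rule $I\to u$ supplies a guard with strategy $C$ and value $1$ that covers $v$. The result follows.
\end{proof}

We also need a device that reports on a large set. Let $v\notin A$ and $1\le\theta\le|A|$. An \emph{inverter of tier $j$ from $(A,\theta)$ to $v$} is the pair of guards
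\[
[C,A\cup\{v\},0;\,j,|A|+1],\qquad[D,A\cup\{v\},0;\,j,2\theta].
\]
Both are always on.

\begin{lemma}\label{lem:invert}
Suppose that every other guard covering $v$ is off or has tier greater than $j$. Then $v$ has strategy $C$ after the update if and only if $A$ contained fewer than $\theta$ collaborators before it.
\end{lemma}

\begin{proof}
Let $a$ be the number of collaborators in $A\cup\{v\}$. The two values are $|A|+1+a$ and $2\theta+|A|+1-a$. So $v$ takes $C$ if $a<\theta$, takes $D$ if $a>\theta$, and is unchanged if $a=\theta$. If $A$ has fewer than $\theta$ collaborators, then $a\le\theta$, with equality only when $v$ already collaborates. Otherwise $a\ge\theta$, with equality only when $v$ already defects.
\end{proof}

\section{Periodicity Results}\label{sec:period}

In this section we build a counter with a large memory and a small controller. Each memory bit costs a single element, and is selected by its row and column as in a magnetic core memory \cite{F51}. The controller is a Turing machine, which we treat as a cellular automaton in the standard way \cite{S71}.

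Let $h$ and $r$ be positive integers, and put $b=2h$ and $\ell=\lceil\log(2b)\rceil$. The \emph{memory} is an $r\times b$ array of \emph{cells}, each holding $C$ or $D$. Its rows are $R_1,\dots,R_r$, and the \emph{weight} of a row is its number of collaborators. For each $i$ we are given a set $Y_i\subseteq R_i$ of size $h$. The \emph{tests} are the $2r$ pairs $(R_i,h+1)$ and $(Y_i,h)$. The \emph{answer} to a test $(A,\theta)$ is yes if $A$ contains at least $\theta$ collaborators, and no otherwise. Number the $2b$ pairs $(j,\sigma)$, where $j$ is a column and $\sigma$ a strategy, lexicographically by $\ell$-bit words. The \emph{address} of a pair is its word repeated $r$ times.

The controller is a deterministic Turing machine whose head stays on a single tape of $L$ squares. Each tape symbol \emph{displays} a bit, and both bits occur. We designate $3r+r\ell$ distinct squares: a \emph{lock square} for each row, a \emph{test square} for each test, and $r\ell$ \emph{address squares}. In each step two things happen simultaneously.
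\begin{itemize}
\item The machine makes a move. It has a \emph{query state}, used only on test squares. In this state the head stays where it is, and the next state depends on the answer to the corresponding test.
\item If the address squares display the address of $(j,\sigma)$, then cell $(i,j)$ takes strategy $\sigma$ in every row $i$ whose lock square displays $0$. No other cell changes.
\end{itemize}
A \emph{$k$-clock} is a computation whose total state (machine state, head position, tape and memory) first returns to its initial value after $k$ steps, and which has the following properties. Times are read modulo $k$.
\begin{enumerate}
\item[(A1)] Every row always has weight $h$ or $h+1$.
\item[(A2)] Whenever a lock square displays $0$, the address squares display an address.
\item[(A3)] If a query is made at time $t$, then the memory is the same at times $t-2$, $t-1$ and $t$.
\item[(A4)] The head visits every square.
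\end{enumerate}

\begin{lemma}\label{lem:simulate}
Fix the states and alphabet of the machine. For every $k$-clock there is a guard system with $rb+O(L)$ elements, $O(L+b)$ guards and height $O(L+b)$ that has a run of period $k$.
\end{lemma}

\begin{proof}
The \emph{content} of a square is its symbol, together with the machine state if the head is there. The elements of our system are the $rb$ cells and the elements of the following nodes:
\begin{itemize}
\item an ordinary node $(z,a,\epsilon)$ for each square $z$, possible content $a$ and $\epsilon\in\{0,1\}$; and
\item two \emph{sensor} nodes for each test, its \emph{no-node} and its \emph{yes-node}, which are not ordinary.
\end{itemize}

We first list the rules, which determine tier $1$. Fix a square $z$. Let $I$ consist of a node $(z,a,\epsilon)$ and one node of each square adjacent to $z$, with at most one head among their contents. Unless $z$ is a test square and $a$ includes the query state, these contents determine the next content $a'$ of $z$. We include the rule
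\[
I\to(z,a',\epsilon'),\qquad\text{where }\epsilon'=\begin{cases}1-\epsilon&\text{if }a'=a,\\0&\text{otherwise.}\end{cases}
\]
In the excepted case we include one such rule for each answer, and add the sensor node of that answer to $I$. The target always differs from $(z,a,\epsilon)$. There are $O(L)$ rules, each with at most four inputs.

Next we describe how a guard can depend on a displayed bit. Let $P(z,\beta)$ be the union of the nodes of $z$ whose content displays $\beta$. We \emph{condition} a guard on $z$ displaying $\beta$ as follows. If its strategy is $C$, add $P(z,\beta)$ to $A$ and add $2$ to $\theta$. If its strategy is $D$, add $P(z,1-\beta)$ to $A$ and add $|P(z,1-\beta)|$ to $\theta$. Suppose that one node of $z$ is active and the rest are inactive. Then conditioning leaves the surplus unchanged if $z$ displays $\beta$, and lowers it by $2$ if not.

For each row $i$, consider the four triples
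\begin{equation}\label{eq:four}
(C,R_i,h),\quad(C,R_i,h+1),\quad(D,R_i,h),\quad(D,R_i,h-1).
\end{equation}
The remaining tiers are these.
\begin{itemize}
\item Tier $2$ has a guard $[\sigma,R_i,\theta;\,2,0]$ for each triple in \eqref{eq:four}, conditioned on the lock square of row $i$ displaying $1$.
\item Tier $3$ has a guard $[\sigma,\text{column }j,0;\,3,0]$ for each pair $(j,\sigma)$, conditioned on every address square displaying the corresponding bit of the address of $(j,\sigma)$.
\item Tier $4$ has a guard $[\sigma,R_i,\theta;\,4,0]$ for each triple in \eqref{eq:four}.
\item Tier $5$ has an inverter from each test $(A,\theta)$ to each element of its no-node.
\item Tier $6$ has, for each test, an inverter from $(\{v\},1)$ to each element of its yes-node, where $v$ is a fixed element of its no-node.
\end{itemize}
There are $O(L+b)$ guards, and each covers $O(b+r\ell)=O(L+b)$ elements. This gives the stated bounds.

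We show by induction that the following hold at every time $t$.
\begin{enumerate}
\item Each square has one active node, which carries its current content. Its other nodes are inactive.
\item The cells hold the current memory.
\item A no-node is active if the answer to its test at time $t-1$ is no. A yes-node is active if the answer at time $t-2$ is yes. All other sensor nodes are inactive.
\end{enumerate}
We choose the initial assignment to satisfy these statements. Assume that they hold at time $t$. We examine each kind of element in turn. In every case we find a covering guard that is on, so the updates form a run.

\emph{Case I: ordinary nodes.} If a query is made at time $t$, then by (A3) and (3) exactly one sensor node of that test is active, namely the node of the correct answer. So for each square, exactly one rule with its target at that square fires. The target is inactive and carries the next content. Lemma \ref{lem:signal} gives (1) at time $t+1$.

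\emph{Case II: cells.} No guard of tier $1$ covers a cell. By (A1), the triples in \eqref{eq:four} have surpluses $0,-1,0,1$ or $1,0,-1,0$. In both situations each strategy attains surplus $0$, and no surplus exceeds $1$.

If the lock square of row $i$ displays $1$, then tier $2$ produces a tie between the two strategies, and the row is unchanged. If it displays $0$, then the guards of tier $2$ on this row are off. By (A2), the address of some pair $(j,\sigma)$ is displayed, and its guard in tier $3$ is on. Every other guard of tier $3$ has at least $r$ failed conditions, so its surplus is at most $r-2r<0$. Thus cell $(i,j)$ takes strategy $\sigma$. The other cells of the row meet a tie in tier $4$ and are unchanged. This gives (2).

\emph{Case III: sensor nodes.} Suppose that no rule with the node among its inputs fires. Then Lemma \ref{lem:invert} applies to each of its elements, and gives (3) at time $t+1$. Suppose instead that such a rule fires. Then the node is active. It stays active, since all guards of tier $1$ that cover it have strategy $C$. A query is being made, so by (A3) the answers at times $t-2$, $t-1$ and $t$ agree. Remaining active is therefore what (3) requires.

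This completes the induction. By (A4), the content of each square changes at least once in any $k$ consecutive steps. From time $k$ onwards, the bit $\epsilon$ of its active node is the parity of the time since the last change. Together with (1)--(3), this shows that the assignments at times $t$ and $t+k$ agree for all $t\ge k$. The assignment determines the total state of the clock, so there is no shorter period. The run from time $k$ onwards has period $k$.
\end{proof}

It remains to program the machine. Like the clocks in \cite{X1,X2}, ours is a counter whose return time can be adjusted exactly.

\begin{lemma}\label{lem:clock}
There is a single machine that has a $k$-clock for every sufficiently large $k$, with
\[
b=O(\sqrt{n\log n}),\qquad L=O(b),\qquad rb\le n+O(b),
\]
where $n=\lceil\log k\rceil$.
\end{lemma}

\begin{proof}
Let $h=\lceil\sqrt{n\log n}\,\rceil$, $b=2h$ and $W=\binom bh\ge2^b/(b+1)$. Let $r$ be least with $W^r>k$. Then $(r-1)(b-\log(b+1))\le n$. Hence $r=O(\sqrt{n/\log n})$ and $r\ell=O(b)$, and
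\[
rb\le n+b+r\log(b+1)=n+O(b).
\]
Regard the $W$ words of length $b$ and weight $h$, in lexicographic order, as the digits in base $W$. A memory whose rows have weight $h$ then represents an integer $X$ with $0\le X<W^r$. In the same way, the sets $Y_i$ represent an integer $Y$, which we choose at the end.

Let $L$ be a sufficiently large constant multiple of $b$. The tape has a fixed number of tracks. A read-only track marks the two ends and the designated squares, and records $r$, $b$ and $\ell$. One track holds the displayed bits, and several are work tracks. There are also two read-only \emph{delay tracks}. The first holds an integer $\tau_1<2^L$ in binary, with its least significant bit on the left. The second holds a digit from $\{0,1,2\}$ on each square, and we write $\tau_2$ for the sum of these digits. Initially $X=0$, the lock squares display $1$, all other squares display $0$, the work tracks are blank and the head is at the left end.

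The machine uses five routines.
\begin{itemize}
\item \emph{Write $\sigma$ in cell $(i,j)$.} With all lock squares at $1$, display the address of $(j,\sigma)$. Set the lock square of row $i$ to $0$, set it back to $1$, and idle for two steps.
\item \emph{Read a row $i$ of weight $h$.} For each $j$, write $C$ in $(i,j)$ and query $(R_i,h+1)$. If the answer is no, then the cell held $C$. If it is yes, then the cell held $D$, and we write $D$ back. Record the results on a work track.
\item \emph{Replace a row of weight $h$ by a given word of weight $h$.} Read the row. While it differs from the word, change one incorrect $D$ to $C$ and then one incorrect $C$ to $D$.
\item \emph{Increment $X$.} Starting from the least significant row, read the row and replace it by the next digit modulo $W$. Continue to the next row when there is a carry.
\item \emph{Compare $X$ with $Y$.} Query all $r$ tests $(Y_i,h)$, keeping the conjunction of the answers in the machine state. We have $X=Y$ exactly when all answers are yes. The movements of the head and the symbols written do not depend on the answers.
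\end{itemize}
Each routine takes space $O(b)$ and time polynomial in $b$. They maintain (A1), (A2) and (A3).

One cycle of the machine has three stages. First, it compares $X$ with $Y$, and while they differ it increments $X$ and compares again. Second, it replaces every row by the digit $0$ and returns the head to the left end. Neither stage consults the delay tracks.

The third stage consists of round trips over the whole tape, so (A4) holds. A round trip without pauses takes $2L-2$ steps. The first trip copies $\tau_1$ to a work track. The following trips each subtract $1$ from the copy, until a borrow runs off the right end. This takes $\tau_1+1$ trips. On the outward leg of one last trip, the head pauses on each square for the number of steps shown on the second delay track. This trip also erases the work tracks and restores the displayed bits. The machine then enters its initial state, which is used at no other time.

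Let $T(Y)$ be the length of the cycle when $\tau_1=\tau_2=0$. In general the length is
\[
T(Y)+(2L-2)\tau_1+\tau_2,
\]
so we can obtain $T(Y)+\tau$ for every integer $\tau$ with $0\le\tau<2^L$.

For $X<Y$, the time $t_X$ spent comparing and incrementing at $X$ does not depend on $Y$, by the design of the comparison. Hence $T(Y)=\sum_{X<Y}t_X+u_Y$, where $u_Y$ accounts for the final comparison and the last two stages. There is an absolute constant $c$ such that all $t_X$ and $u_Y$ lie between $1$ and $b^c$. For large $k$ we therefore have
\[
T(0)\le b^c\le k<W^r\le T(W^r-1),\qquad T(Y+1)-T(Y)\le2b^c\le2^L.
\]
Take the largest $Y$ with $T(Y)\le k$. Then $0\le k-T(Y)<2^L$, and a suitable delay gives a $k$-clock.
\end{proof}

\begin{theorem}\label{thm:main}
For every $w\in[\frac12,1)$ there is a constant $c_w$ with the following property. Let $S$ be a graph, let $k\ge2$ be an integer, and suppose that $N=\max\{|V(S)|,\log k\}\ge2$. Then there is a connected graph of order at most
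\[
N+c_w\sqrt{N\log N}
\]
that contains $S$ as an induced subgraph and has a configuration of period exactly $k$ in the $w$-power index process.
\end{theorem}

\begin{proof}
Put $E=\sqrt{N\log N}$. We first find a guard system with at most $N+O(E)$ elements, $O(E)$ guards and height $O(E)$ that has a run of period $k$. For large $k$, this follows from Lemmas \ref{lem:simulate} and \ref{lem:clock}. For each of the finitely many remaining $k$, take ordinary nodes $u_i$ and rules $\{u_i\}\to u_{i+1}$ for $i\in\mathbb Z_k$. By Lemma \ref{lem:signal}, a single active node circulates with period $k$.

If there are fewer than $|V(S)|$ elements, add new defectors until there are $|V(S)|$. Partition the new elements into at most $\lceil\sqrt N\rceil$ sets of size at most $\lceil\sqrt N\rceil$. Give each such set $A$ the guard $(D,A,0,\lambda(|A|+1))$. The new elements remain defectors and do not affect the others, and all three bounds still hold.

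Now let $H$ be any graph on the elements that contains $S$ as an induced subgraph, and apply Lemma \ref{lem:realise}.
\end{proof}

\begin{corollary}\label{cor:all}
Fix $w\in[\frac12,1)$ and let $n$ be sufficiently large. Every integer $k$ with $2\le k\le2^{n-c_w\sqrt{n\log n}}$ is the period of a configuration on some connected graph with at most $n$ vertices. In particular, the longest period on graphs with $n$ vertices is $2^{n-o(n)}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $S=K_2$. For the last claim, note that adding isolated vertices does not change the period, and that no period exceeds $2^n$.
\end{proof}

\section{Optimality Results}\label{sec:lower}

Our construction preserves each row of the memory by an exact tie, and each tie costs on the order of $\log N$ bits. We now show that a loss of this kind is unavoidable when $S$ contains many small cliques.

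Suppose that $V(G)$ is partitioned into $U$ and $Q$, where $G[U]$ is the disjoint union of $m$ copies of $K_5$. We call these copies \emph{blocks}. The scores of the vertices of a block depend only on the strategies in that block and in $Q$.

\begin{lemma}\label{lem:block}
Fix the strategies on $Q$ and a block $B$. There are a strategy $\sigma_B$, an integer $s_B\le|Q|+4$, and two distinct assignments to $B$ such that, under each of them, the least score in $B$ is $s_B$ and is attained only by vertices with strategy $\sigma_B$.
\end{lemma}

\begin{proof}
Let $B_\sigma$ be the set of vertices of $B$ at which $\sigma$ wins when exactly four vertices of $B$ have strategy $\sigma$. If $C$ loses at $v$ with four collaborators in $B$, then it also loses with one. So $B=B_C\cup B_D$, and $|B_\sigma|\ge3$ for some $\sigma$. Put $\sigma_B=\sigma$.

Choose $u\in B_\sigma$ to minimise $|N_\sigma[u]\cap Q|$, and put $s_B=4+|N_\sigma[u]\cap Q|$. For $v\in B_\sigma\setminus\{u\}$, give strategy $\sigma$ to exactly the vertices of $B\setminus\{v\}$. The vertices of $B$ with finite score are then those of $B_\sigma\setminus\{v\}$, and their least score is $s_B$. There are at least two choices of $v$.
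\end{proof}

We use Sperner's theorem \cite{S28}: an antichain of subsets of a $j$-element set has at most $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt j$ members. As Erd\H{o}s observed \cite{E45}, it follows that a linear equation with positive coefficients in $j$ independent uniform bits holds with probability at most $1/\sqrt j$.

\begin{theorem}\label{thm:lower}
Fix $w\in[\frac12,1)$, let $m$ be sufficiently large, and put $q=\big\lfloor\frac1{20}\sqrt{(m\log m)/\lambda}\big\rfloor$. If $G$ has at most $5m+q$ vertices and contains the disjoint union of $m$ copies of $K_5$ as an induced subgraph, then every period of the $w$-power index process on $G$ is less than $2^{5m}$.
\end{theorem}

\begin{proof}
Define $U$ and $Q$ as above, so that $|Q|\le q$, and let $n=|V(G)|$. Every configuration on a cycle is the successor of some configuration. It suffices to show that the number of distinct successors is $o(32^m)$, uniformly in $G$.

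For each assignment on $Q$ and each block $B$, fix $s_B$ and $\sigma_B$ as in Lemma \ref{lem:block}. Put $\Delta=\lambda(q+4)$, and call $g\in Q$ \emph{small} if $|N[g]|\le\Delta$. By \eqref{eq:quota}, every vertex of $Q$ with score at most $q+4$ is small. A vertex of $Q$ \emph{touches} a block if it has a neighbour there. In a given configuration, we call a block $B$ \emph{tied} if
\begin{itemize}
\item some small vertex touching $B$ has score $s_B$; or
\item two small vertices touching $B$ have opposite strategies and equal finite scores.
\end{itemize}
We count the successors of two kinds of configuration.

\emph{Case I: at most $m/2$ blocks are tied.} Group these configurations by the strategies and scores of the vertices of $Q$. There are at most $(2n+2)^q$ groups, and the set of tied blocks is constant within each. Fix a group. Using its strategies and scores on $Q$, the update rule defines, for each block $B$, a map from the $32$ assignments of $B$ to themselves. This map gives the next assignment on $B$ for every configuration in the group.

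Suppose that $B$ is not tied, and give it either assignment from Lemma \ref{lem:block}. For $v\in B$, let $s$ be the least score of a neighbour of $v$ in $Q$, with $s=\infty$ if there is none. If $s>s_B$, then $v$ takes strategy $\sigma_B$. Otherwise the neighbours in $Q$ with score $s$ are small. As $B$ is not tied, we have $s<s_B$, and these neighbours share a strategy, which $v$ takes. So the two assignments have the same image, and the map takes at most $31$ values.

There are at most $2^q$ choices for the next assignment on $Q$. Since $q\log n=o(m)$, the number of successors in this case is at most
\[
(2n+2)^q\,2^q\,32^m\,(31/32)^{m/2}=o(32^m).
\]

\emph{Case II: more than $m/2$ blocks are tied.} Here we bound the number of configurations themselves. Fix the strategies on $Q$, and choose the set $X\subseteq U$ of collaborators uniformly at random. Let $p$ be the probability that more than $m/2$ blocks are tied.

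Put $\mu=8q\Delta/m=O(\log m)$. Call a block \emph{light} if at most $\mu$ small vertices touch it. Each small vertex touches at most $\Delta$ blocks, so at most $m/8$ blocks are not light.

A \emph{witness} is a pair $(B,P)$, where $B$ is a light block and $P$ consists of either one small vertex touching $B$, or two such vertices with opposite strategies. There are at most $m\mu^2$ witnesses. A witness \emph{holds} if $P$ satisfies the corresponding condition for $B$ to be tied. Its \emph{support} is the set of vertices of $U$ with a neighbour in $P$, and has size at most $2\Delta$.

A finite score of a collaborator $g\in Q$ equals a constant plus $|N(g)\cap X|$. For a defector it equals a constant minus $|N(g)\cap X|$. Hence a witness can hold only if
\begin{equation}\label{eq:witness}
\sum_{g\in P}|N(g)\cap X|=a_{B,P},
\end{equation}
where $a_{B,P}$ does not depend on $X$. This is a linear equation in the bits of the support, and all of its coefficients are positive.

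Put $t=\lfloor m/(16\Delta)\rfloor$. Call a sequence of witnesses \emph{spread} if each support contains at least $m^{1/4}$ vertices outside the earlier supports. For a fixed spread sequence of length $t$, reveal the bits one support at a time. Each equation \eqref{eq:witness} has conditional probability at most $m^{-1/8}$. Thus the expected number of spread sequences of $t$ holding witnesses is at most $(m\mu^2)^t\,m^{-t/8}$.

Now suppose that more than $m/2$ blocks are tied. Take any spread sequence of fewer than $t$ holding witnesses, possibly empty, and let $R$ be the union of their supports. Then $|R|\le2\Delta t\le m/8$. Discard the following blocks:
\begin{itemize}
\item those that are not light, of which there are at most $m/8$;
\item those that meet $R$, of which there are at most $m/8$; and
\item those that avoid $R$ and are touched by a small vertex with fewer than $m^{1/4}$ neighbours in $U\setminus R$, of which there are at most $qm^{1/4}\le m/8$.
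\end{itemize}
At least $m/8$ tied blocks remain. Each supplies a holding witness that extends our sequence to a longer spread sequence. So there are at least $(m/8)^t$ spread sequences of $t$ holding witnesses. Markov's inequality now gives, for large $m$,
\[
p\le\big(8\mu^2m^{-1/8}\big)^t\le m^{-t/10}.
\]
By the choice of $q$ and $t$,
\[
\frac{t\log m}{10}=(1+o(1))\frac{m\log m}{160\lambda q}=\Big(\frac52+o(1)\Big)q,
\]
and so $p\le2^{-2q}$ for large $m$. Summing over the assignments on $Q$, we find at most $2^q\cdot2^{-2q}\cdot32^m=o(32^m)$ configurations in this case. This completes the proof.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $w\in[\frac12,1)$. As the integer $N$ tends to infinity,
\[
\max\big\{f_w(S,k):|V(S)|\le N,\ 2\le k\le2^N\big\}=N+\Theta\big(\sqrt{N\log N}\big).
\]
The same holds if $S$ is required to be connected, and if period exactly $k$ is relaxed to period at least $k$.
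\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}. For the lower bound, let $m=\lfloor(N-1)/5\rfloor$. Form a connected graph $S$ from $m$ disjoint copies of $K_5$ by adding $N-5m$ vertices that are adjacent to all others. By Theorem \ref{thm:lower}, a graph that contains $S$ as an induced subgraph and has a period of at least $2^N$ has more than $5m+q\ge N-5+q$ vertices.
\end{proof}

\section{Discussion}

Theorem \ref{thm:main} shows that the structure of almost all of a network places very little restriction on its possible periods. Given any network on $N$ voters and any period from $2$ to $2^N$, adding $O(\sqrt{N\log N})$ voters produces a network in which some configuration has that period. The added voters depend on the period, and some of them are adjacent to the whole original network. It would be interesting to know how close to $2^n$ the period can be on $n$ vertices when the maximum degree is fixed.

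The lower bound in Section \ref{sec:lower} uses a particular graph $S$. It does not show that the error term in Corollary \ref{cor:all}, where no subgraph is prescribed, is best possible. The true order of that term remains open, as does the best constant in Corollary \ref{cor:tight} and its dependence on the win condition.

\end{document}
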